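# A Short Convergence Proof for Constant Rate Approximate Maximum Margin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tsampouka and Shawe-Taylor that the algorithm CRAMMA$^\epsilon$ stops after finitely many updates and attains the maximum margin in a suitable limit. Both statements follow from one observation: once the margin threshold has dropped below a suitable fixed level, every update adds at least a fixed amount to a cosine. The argument also admits a wider range of learning rates and gives closed-form bounds for every exponent $\epsilon$.

## 1 Introduction

Large margins are sought in linear classification because of their connection with good generalisation [11]. The Perceptron [7] separates any separable training set after finitely many updates [4], but guarantees nothing about the size of the margin. This has led to variants, such as the Perceptron with margin [3] and ALMA [2], which also update on patterns lying too close to the current hyperplane.

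One such variant is the Constant Rate Approximate Maximum Margin Algorithm (CRAMMA) of Tsampouka and Shawe-Taylor [9]. It keeps a weight vector of unit length, uses a constant learning rate, and lowers its margin threshold as a power of the number of updates. The main result of [9], Theorem 1 there, states that the algorithm terminates if the rate is small enough, and that its margin tends to the maximum one in a certain limit of the parameters. Later work obtained guarantees of the same kind for rates controlled by the number of mistakes [10] and for other conditions and update rules [5,6]. We know of no earlier simplification of the proof in [9].

That proof expands the reciprocal of the normalising factor, sums the resulting time-dependent inequality, and compares the sum with an integral. The number of updates is then bounded through the root of a generally transcendental equation, and this root has to be followed in the limit. Here we avoid all these steps by two changes. We multiply by the normalising factor instead of dividing by it. We also freeze the threshold at an arbitrary level and merely count the updates made before that level is reached.

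Section 2 fixes the setting and credits the ingredients taken from earlier work. The algorithm, the theorem and its proof are in Sect. 3, and Sect. 4 concludes. The soft margin extension in [9] is independent of this theorem and is not treated here.

## 2 Perceptron-Like Classifiers with Fixed and Relaxed Conditions

The training set consists of vectors $\boldsymbol y_1,\dots,\boldsymbol y_m$ in a real inner product space. As in [9], any bias is absorbed into an extra coordinate and each pattern is multiplied by its label. We write $R=\max_k\|\boldsymbol y_k\|$. The directional margin of a unit vector $\boldsymbol v$ is $\min_k \boldsymbol v\cdot\boldsymbol y_k$. We assume separability, meaning that the maximum directional margin $\gamma_{\rm d}$ is positive, and we let $\boldsymbol u$ be a unit vector attaining it. Thus

$$\boldsymbol u\cdot\boldsymbol y_k\ \ge\ \gamma_{\rm d}>0\qquad\text{for all }k. \tag{1}$$

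The algorithms of interest maintain a unit vector $\boldsymbol u_t$, starting from $\boldsymbol u_1=\boldsymbol y_1/\|\boldsymbol y_1\|$. A pattern satisfying the misclassification condition $\boldsymbol u_t\cdot\boldsymbol y_k\le C(t)$ triggers the update

$$\boldsymbol u_{t+1}=\frac{\boldsymbol u_t+\eta_{\rm eff}\,\boldsymbol y_k/R}{\|\boldsymbol u_t+\eta_{\rm eff}\,\boldsymbol y_k/R\|}\ , \tag{2}$$

where the effective learning rate $\eta_{\rm eff}>0$ is constant. By (1) we have $\boldsymbol u_1\cdot\boldsymbol u>0$, and if $\boldsymbol u_t\cdot\boldsymbol u>0$ then the numerator of (2) also has positive inner product with $\boldsymbol u$. By induction the update is always defined, and the cosine $c_t\equiv\boldsymbol u_t\cdot\boldsymbol u$ satisfies

$$0<c_t\le 1. \tag{3}$$

The threshold $C(t)$ may be fixed, as in [8], or relaxed with time, as in [9]. Our proof treats the second case by an argument suited to the first.

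Its elementary ingredients are known. Measuring progress by the increase of $c_t$ at each update is taken from Tsampouka and Shawe-Taylor [8,9]. Pairing a lower bound on an inner product with an upper bound on a norm is Novikoff's method [4], and normalised versions of it appear in [1,2]. The linearisation of the norm used in (6) below occurs in the fixed-threshold analysis of [5]. What we add is the short route from these ingredients to the whole theorem.

## 3 Convergence of the Algorithm CRAMMA$^\epsilon$

Given $\beta,\epsilon>0$, CRAMMA$^\epsilon$ combines the update (2) with the condition

$$\boldsymbol u_t\cdot\boldsymbol y_k\le\beta/t^{\epsilon}. \tag{4}$$

It is shown in Fig. 1. If it stops, we denote by $T$ the final value of $t$, which is one more than the number of updates, and by $\gamma'_{\rm d}$ the directional margin of $\boldsymbol u_T$.

> Set $t=1$ and $\boldsymbol u_1=\boldsymbol y_1/\|\boldsymbol y_1\|$.
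>
> For $k=1,\dots,m$: if (4) holds, apply (2) and increase $t$ by one.
>
> Repeat this pass until a whole pass makes no update.

**Fig. 1.** The algorithm CRAMMA$^\epsilon$ of [9]

Theorem 1 of [9] assumes $\eta_{\rm eff}<\frac12\big(\sqrt{1+8\gamma_{\rm d}/R}-1\big)$, which is equivalent to $\eta_{\rm eff}(1+\eta_{\rm eff})<2\gamma_{\rm d}/R$. It is therefore contained in the following statement.

**Theorem 1.** *Fix a separable training set and $\epsilon>0$.*

1. *If $0<\eta_{\rm eff}<2\gamma_{\rm d}/R$, then* CRAMMA$^\epsilon$ *stops after finitely many steps for every $\beta>0$.*
2. *If $\eta_{\rm eff}=\eta_0(\beta/R)^{-\delta}$, with constants $\eta_0>0$ and $\delta$ such that $0<\epsilon\delta<1$, then $\gamma'_{\rm d}\to\gamma_{\rm d}$ as $\beta/R\to\infty$.*

*Proof.* Dividing the patterns and $\beta$ by $R$ leaves the run unchanged, so we take $R=1$. We write $\eta$ for $\eta_{\rm eff}$.

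1\. Let $0<\theta<\gamma_{\rm d}-\eta/2$. We show that the algorithm stops with

$$T\ \le\ 1+\Big(\frac{\beta}{\theta}\Big)^{1/\epsilon}+\frac{1}{\eta\,(\gamma_{\rm d}-\theta-\eta/2)}\ . \tag{5}$$

At most $(\beta/\theta)^{1/\epsilon}$ updates have $t<(\beta/\theta)^{1/\epsilon}$. At every later update, (4) gives $\boldsymbol u_t\cdot\boldsymbol y_k\le\theta$, so

$$\|\boldsymbol u_t+\eta\boldsymbol y_k\|\ \le\ \sqrt{1+2\eta\theta+\eta^2}\ \le\ 1+\eta\theta+\eta^2/2. \tag{6}$$

Using first (1), then (2), and finally (6) together with (3), we get

$$c_t+\eta\gamma_{\rm d}\ \le\ (\boldsymbol u_t+\eta\boldsymbol y_k)\cdot\boldsymbol u\ =\ \|\boldsymbol u_t+\eta\boldsymbol y_k\|\,c_{t+1}\ \le\ c_{t+1}+\eta\theta+\eta^2/2. \tag{7}$$

Each of these consecutive updates thus raises the cosine by at least $\eta(\gamma_{\rm d}-\theta-\eta/2)>0$. By (3) the total rise is less than $1$. This proves termination and (5).

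2\. Fix $\theta\in(0,\gamma_{\rm d})$ and let $\beta\to\infty$. Since $\delta>0$ we have $\eta\to0$, so (5) applies for all large $\beta$. Since $\epsilon\delta<1$ we have $1/\eta=o(\beta^{1/\epsilon})$, so (5) gives $T\le(1+o(1))(\beta/\theta)^{1/\epsilon}$. No pattern satisfies (4) at termination, and therefore

$$\gamma_{\rm d}\ \ge\ \gamma'_{\rm d}\ >\ \beta/T^{\epsilon}\ \ge\ (1-o(1))\,\theta .$$

As $\theta<\gamma_{\rm d}$ was arbitrary, $\gamma'_{\rm d}\to\gamma_{\rm d}$. □

The remarks below are not needed for the theorem. In them we keep $R=1$ and $\eta=\eta_{\rm eff}$.

*Remark 1.* Closed-form bounds are reported in [9] for $\epsilon=\frac12$ and $\epsilon=2$. The bound (5) is explicit for every $\epsilon$, and so is the margin guarantee that follows from it. With $t_0=(\beta/\gamma_{\rm d})^{1/\epsilon}$ and $0<\eta<2\gamma_{\rm d}$, we have

$$\gamma_{\rm d}-\gamma'_{\rm d}\ \le\ \frac\eta2+\sqrt{\frac{8\epsilon\gamma_{\rm d}}{\eta\,t_0}}\ . \tag{8}$$

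To see this, put $s=\sqrt{2\epsilon\gamma_{\rm d}/(\eta t_0)}$ and $\theta=\gamma_{\rm d}-\eta/2-s$. Then (8) says that $\gamma'_{\rm d}\ge\theta-s$, which is clear if $\theta\le0$. If $\theta>0$, then $\eta s<\eta(1-\eta/2)<1$, and (5) gives

$$T\le(\beta/\theta)^{1/\epsilon}+\frac{2}{\eta s}\le(\beta/\theta)^{1/\epsilon}(1+x),\qquad x=\frac{2}{\eta s t_0}\ .$$

Hence $\gamma'_{\rm d}>\theta(1+x)^{-\epsilon}\ge\theta-\epsilon\gamma_{\rm d}x=\theta-s$.

*Remark 2.* We do not claim that (5) and (8) always improve numerically on the implicit bounds of [9]. Those bounds remain available, however. The derivation of (7) is valid at any update with $\theta=\beta/t^\epsilon$, and gives

$$(c_{t+1}-c_t)/\eta\ \ge\ \gamma_{\rm d}-\eta/2-\beta t^{-\epsilon}.$$

This is stronger than inequality (9) of [9], from which they are derived.

*Remark 3.* The crude counting of early updates costs nothing in the range of $\delta$, because part 2 of the theorem fails for $\epsilon\delta\ge1$. Take $\boldsymbol y_1=(1,0)$ and $\boldsymbol y_2=(1/2,\sqrt3/2)$, so that $\gamma_{\rm d}=\sqrt3/2$. Every $\boldsymbol u_t$ lies on the short arc between the two patterns and has margin at least $1/2$. By (4) there are thus at most $(2\beta)^{1/\epsilon}$ updates. In each of them the addition and the normalisation move the vector by at most $\eta$ apiece. Since $\boldsymbol u_1\cdot\boldsymbol y_2=1/2$,

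$$\gamma'_{\rm d}\ \le\ \tfrac12+2\eta(2\beta)^{1/\epsilon}\ =\ \tfrac12+2^{1+1/\epsilon}\eta_0\,\beta^{1/\epsilon-\delta}.$$

As $\beta\to\infty$, the right-hand side has a limit below $\gamma_{\rm d}$ if $\epsilon\delta>1$, and also if $\epsilon\delta=1$ and $\eta_0$ is small.

## 4 Conclusions

A run of CRAMMA$^\epsilon$ splits into a wait for the threshold to reach a chosen level and a phase of guaranteed progress lasting $O(1/\eta_{\rm eff})$ updates. This gives finite convergence directly, and it explains both sides of the condition $0<\epsilon\delta<1$. The left inequality lets the level be chosen arbitrarily close to the maximum margin. The right one makes the second phase so short, compared with the first, that the threshold has no time to fall appreciably below that level.
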